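# General resolution complexity of Sperner's lemma and of the arrows problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two unsatisfiable CSPs: Sperner's lemma for the standard triangulation with $n$ points on a side, and a discrete form of Brouwer's theorem about arrows in an $n\times n$ square. Itsykson, Malova, Oparin and Sokolov showed that their tree-like resolution complexity is $2^{\Theta(n)}$. We prove that it is $2^{\Theta(n)}$ in general (dag-like) resolution as well, and even in $k$-DNF resolution for every fixed $k$.

For the same proof systems we extend the result in two directions. In every fixed dimension $d\ge 2$, Sperner's lemma for the standard triangulation has complexity $2^{\Theta(n^{d-1})}$. For an arbitrary triangulation of a triangle with $N$ vertices and treewidth $w$, it has complexity $2^{\Theta(w+\log N)}$. Using a theorem of Håstad, we also show that both planar problems require size $\exp(n^{\Omega(1/D)})$ in Frege systems of any fixed depth $D$.

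## 1 Introduction

Resolution is the proof system behind most backtracking algorithms, and Baker [Bak95] adapted it to constraint satisfaction problems (CSPs). Tree-like proofs describe plain backtracking. General proofs may reuse what they have derived, and they can be exponentially shorter. We write $S_T(F)$ and $S(F)$ for the minimal sizes of the two kinds of proof of an unsatisfiable CSP $F$. Krajíček's system $\mathrm{Res}(k)$ [Kra01] is stronger still, since its lines are $k$-DNFs instead of clauses.

Itsykson, Malova, Oparin and Sokolov [IMOS14] proved $S_T=2^{\Theta(n)}$ for two planar CSPs. The first expresses Sperner's lemma for the standard triangulation. The second says that an $n\times n$ square cannot be filled with slowly turning arrows of which none points outside. For Sperner's lemma, the lower bound $\Omega(n)$ on the number of queries is due to Crescenzi and Silvestri [CS98], and the matching upper bound to Friedl, Ivanyos, Santha and Verhoeven [FISV05]. These lower bounds say nothing about proofs that reuse lines.

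We show that reuse of lines, and the passage to $\mathrm{Res}(k)$ with $k$ fixed, change only the constant in the exponent. The following hold both in general resolution and in $\mathrm{Res}(k)$.

1. Both CSPs of [IMOS14] have complexity $2^{\Theta(n)}$. In each fixed dimension $d\ge2$, Sperner's lemma for the standard triangulation and a $d$-dimensional arrows problem have complexity $2^{\Theta(n^{d-1})}$ (Theorems 3.3 and 3.4).
2. For every triangulation of a triangle with $N$ vertices and treewidth $w$, Sperner's lemma has complexity $2^{\Theta(w+\log N)}$ (Theorem 4.1). No bound on vertex degrees is needed.

In Section 5 we combine our reduction with theorems of Håstad [Hås25] and of Galesi, Itsykson, Riazanov and Sofronova [GIRS19] to obtain bounds for Frege systems of fixed depth.

The closest earlier results concern other planar formulas. Dantchev and Riis [DR01] proved $2^{\Omega(n)}$ resolution lower bounds for the mutilated chessboard and for Tseitin formulas on the grid. Buss [Bus06] proved constant-depth Frege lower bounds for $st$-connectivity on grids. Håstad [Hås25] did so for the pigeonhole principle on the grid. For lines of polynomial size and fixed depth, his bound on the number of lines is $\exp(n/\operatorname{polylog} n)$.

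Our proof has two steps. First we prove a $\mathrm{Res}(k)$ lower bound for a flow problem on the $d$-dimensional grid. We route the edges of a coarser grid at random, in the spirit of [DR01], and fill the remaining space with small random circulations. These can imitate any locally consistent pattern away from the source, so the switching argument of Segerlind, Buss and Impagliazzo [SBI04] applies with only a constant-factor loss in the exponent. Then we turn flows into vector fields. Encoding paths by vector fields goes back to Hirsch, Papadimitriou and Vavasis [HPV89], and planar gadgets appear in [CD09, IMOS14]. We use Hopf's degree theorem in place of explicit gadgets.

## 2 Preliminaries

A CSP consists of variables ranging over a finite alphabet $W$ and of constraints on them. A *partial substitution* $\rho$ gives values to some variables, and $|\rho|$ is their number. A *nogood* is a formula $\neg(x_1=a_1\wedge\dots\wedge x_s=a_s)$. Each constraint is written as the set of nogoods of its forbidden tuples. The resolution rule derives $\neg\bigwedge_{a\in W}\alpha_a$ from the nogoods $\neg(x=a\wedge\alpha_a)$, $a\in W$. A resolution proof is a derivation of the empty nogood.

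We prove lower bounds for the following system $\mathrm R(k)$. A *line* is a set of predicates, each on at most $k$ variables, and is read as their disjunction. A *proof* is a sequence of lines that ends with the empty line. Each line $A$ must be justified by at most $k$ constraints, at most $k$ earlier lines $B_j$, and a subset $A_0\subseteq A$, such that:

- the predicates in $A_0$ and in the sets $B_j\setminus A$ involve at most $k$ variables altogether;
- the chosen constraints and the disjunctions $B_j\setminus A$ together imply $A_0$.

This rule is sound. Let $S_k(F)$ be the least number of lines in such a proof. We always take $k$ to be at least $|W|$ and at least the arity of the constraints. Then a resolution proof is an $\mathrm R(k)$ proof, so
$$S_k(F)\le S(F)\le S_T(F).$$

The *CNF encoding* of $F$ has Boolean variables $[x=a]$, a clause for each initial nogood, and clauses saying that each $x$ has exactly one value. These clauses and the rules of $\mathrm{Res}(k)$ (weakening, cut, and introduction and elimination of $\wedge$) are special cases of our rule. Also, resolution on the CNF encoding simulates nogood resolution with a constant factor in size when $W$ is fixed. So a lower bound on $S_k$ for all fixed $k$, with a matching upper bound on $S$, determines the complexity in every $\mathrm{Res}(k)$ as well.

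We say that $G$ *$c$-reduces to* $F$ if each variable of $F$ can be expressed as a function of at most $c$ variables of $G$ in such a way that each constraint of $F$ follows from at most $c$ constraints of $G$.

**Proposition 2.1.** If $G$ $c$-reduces to $F$, then $S_{ck}(G)\le S_k(F)$.

*Proof.* Substitute the functions into a proof of $F$, and denote images by primes. Since $B_j'\setminus A'\subseteq (B_j\setminus A)'$, each step remains valid with $ck$ in place of $k$. ∎

Throughout, $d\ge2$ and $k$ are fixed, and constants may depend on them. Asymptotic bounds refer to sufficiently large values of the parameter.

## 3 Size lower bounds

Let $\Gamma_m$ be the grid graph on $V_m=\{-m,\dots,m\}^d$, with edges directed from $v$ to $v+\mathbf e_i$. The CSP $\mathrm{Flow}_m$ has a variable $z_e\in\{-1,0,1\}$ for each edge. The constraint at a vertex $v$ says that the net flow out of $v$ is $1$ if $v=0$ and is $0$ otherwise. Summing the constraints shows that $\mathrm{Flow}_m$ is unsatisfiable.

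**Theorem 3.1.** $S_k(\mathrm{Flow}_m)\ge 2^{\Omega(m^{d-1})}$.

We transfer this bound to CSPs whose constraints are satisfied by rounding a slowly varying field of unit vectors.

**Definition 3.1.** An *$\varepsilon$-layout of radius $r>0$* in $\mathbb R^d$ of a CSP consists of a partial substitution $\sigma$, a point $p(x)\in\mathbb R^d$ for each variable $x$ left free by $\sigma$, and a map $\kappa:\mathbb S^{d-1}\to W$. Every constraint must have two properties.

1. The points of its free variables are at pairwise Euclidean distance at most $1$.
2. Suppose that its free variables $x$ are given unit vectors $u_x$ at pairwise distance at most $\varepsilon$, with $u_x=p(x)/|p(x)|$ whenever $|p(x)|\ge r$. Then $\sigma$ and the values $x:=\kappa(u_x)$ satisfy the constraint.

**Theorem 3.2.** For all $d\ge2$ and $\varepsilon>0$ there is a constant $\Lambda$ with the following property. If $F$ has an $\varepsilon$-layout of radius $r\ge 2\Lambda$ in $\mathbb R^d$, then $\mathrm{Flow}_m$ with $m=\lfloor r/\Lambda\rfloor-1$ $2^d$-reduces to $F$.

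The two theorems and Proposition 2.1 give our general lower bound.

**Corollary 3.1.** Fix $d$, $k$ and $\varepsilon$. If $F$ has an $\varepsilon$-layout of radius $r$ in $\mathbb R^d$, then $S_k(F)\ge 2^{\Omega(r^{d-1})}$.

### 3.1 Flows

In this subsection $m$ is large and distances are measured in the $\ell_\infty$ norm. Put
$$R=4k^2,\qquad \delta=kd(2R+2)+1,\qquad \Delta=3\delta,\qquad \mu=\lfloor m/\Delta\rfloor-1,\qquad M=2\mu+1 .$$
We call $\Gamma_m$ the *fine* grid and $\Gamma_\mu$ the *coarse* grid, and we denote the coarse variables by $y_e$.

A partial substitution is *compatible* with a vertex set $U$ if it has a full extension that satisfies the constraints at all vertices of $U$. A substitution on the coarse grid is *safe* if it is compatible with every set of at most $M^d/2$ vertices. Any part of a safe substitution is safe. The next lemma is a boundary argument in the style of [BW01], stated in the game form of [AD08].

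**Lemma 3.1.** The empty substitution is safe. If $\rho$ is safe and $|\rho|+1\le M^{d-1}/24$, then $\rho$ has a safe extension to any given edge.

*Proof.* Suppose that a substitution $\tau$ is incompatible with a set $U$ of size at most $M^d/2$. Merge the vertices outside $U$ into one vertex, and apply the integral max-flow min-cut theorem to the unset edges. It gives a nonempty $U'\subseteq U$ such that
$$\bigl|[0\in U']-\mathrm{out}_\tau(U')\bigr|>\#\{\text{unset edges of }\partial U'\}.$$
Here $\partial U'$ is the edge boundary, and $\mathrm{out}_\tau(U')$ is the net flow that leaves $U'$ along edges set by $\tau$. Thus $\tau$ is incompatible with $U'$. Moreover, $\partial U'$ has no more unset edges than set ones, so $|\partial U'|\le2|\tau|$.

Join each ordered pair of vertices by the path that corrects the coordinates in their natural order. An edge lies on at most $M^{d+1}$ of these paths. Hence $|U'|(M^d-|U'|)\le M^{d+1}|\partial U'|$, and so $|U'|\le4M|\tau|$. In particular, $\tau$ is not empty.

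If all three extensions of $\rho$ to an edge were unsafe, each would therefore be incompatible with a set of size at most $M^d/6$. Then $\rho$ would be incompatible with the union of the three sets, contrary to safety. ∎

A *term* is a substitution to at most $k$ fine edges, read as a conjunction. Distances from a term are measured from the set of endpoints of its edges. A term is *admissible* if it is compatible with every set of at most $R^d$ vertices. Parts of admissible terms are admissible. A *circulation* is an assignment of values in $\{-1,0,1\}$ to the fine edges with zero net flow at every vertex.

**Lemma 3.2.** Let $t$ be an admissible term at distance more than $R$ from the origin. There are distinct endpoints $a_1,\dots,a_s$ of its edges and circulations $\xi_1,\dots,\xi_s$ with disjoint supports such that $\xi_i$ is supported within distance $R$ of $a_i$ and $\sum_i\xi_i$ extends $t$.

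*Proof.* Start with one axis-parallel box for each edge of $t$, consisting of its two endpoints. Apply the following operations as long as possible.

- Replace two boxes at distance at most $2k$ by their bounding box.
- If a box is at distance between $1$ and $k$ from a facet of the grid, stretch it to that facet.

There are at most $k-1$ merges, and at most $k$ stretchings towards each facet. So each final box has diameter at most $k+2k(k-1)+2k^2=R-k$. In particular, it has at most $R^d$ vertices and misses the origin. The $k$-neighbourhoods of the final boxes are disjoint. It suffices to find, for each final box $B$, a circulation in its $k$-neighbourhood that agrees with $t$ inside $B$.

By admissibility, $t$ has an extension with zero net flow at all vertices of $B$. Direct its nonzero edges that meet $B$ along the flow. They split into edge-disjoint cycles in $B$ and paths that enter $B$ by their first edge and leave by their last. Keep only the cycles and paths that contain an edge of $t$. There are at most $k$ of them.

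For $1\le j\le k$, let $L_j$ be the set of vertices of $V_m$ at distance exactly $j$ from $B$. It is a union of facets of the box $(B+[-j,j]^d)\cap V_m$, one for each side on which $B$ does not touch the border of the grid. As $m$ is large, it includes a facet orthogonal to each axis. As $d\ge2$, it is connected.

Prolong both ends of the $j$-th kept path straight away from $B$ until they reach $L_j$. The stretching guarantees that there is room for this. Then join the two ends inside $L_j$. Different prolongations have no common edge, and none of their edges lies within a layer $L_j$. So we obtain edge-disjoint cycles, which form the required circulation. ∎

We now define a random map $\omega$ from coarse assignments $y$ to fine assignments $z$. All choices are uniform and independent.

*Wires.* Put $s_0=0$. Choose $s_v\in\{0,\dots,\delta-1\}$ for every other coarse vertex, and $s_e\in\{\delta,\dots,2\delta-1\}$ for every coarse edge. Let $\pi(v)=\Delta v+(s_v,\dots,s_v)$. The *wire* of $e=(v,v')$, where $v'=v+\mathbf e_i$, is the following path. It runs from $\pi(v)$ in direction $\mathbf e_i$ until its $i$-th coordinate is $\Delta v_i+s_e$. It then corrects the other coordinates one at a time to those of $\pi(v')$, and continues in direction $\mathbf e_i$ to $\pi(v')$. Every vertex of this wire has a coordinate congruent to $s_v$, $s_e$ or $s_{v'}$ modulo $\Delta$.

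The wire lies in the *tube* of $e$, which is the bounding box of the cubes $\Delta v+[0,\delta)^d$ and $\Delta v'+[0,\delta)^d$. Two tubes can meet only in such a cube, and there the wires are different straight rays from one point. Hence the wires are edge-disjoint.

*Noise.* For each $a\in V_m$ choose a circulation $\zeta_a$ supported within distance $R$ of $a$; the zero circulation is allowed. Accept $\zeta_a$ if its support shares no edge with a wire or with the support of another $\zeta_b$.

The assignment $\omega(y)$ is the sum of the accepted circulations and of the flows of value $y_e$ along the wires. Each fine variable becomes a constant or $\pm y_e$. The fine constraint at $\pi(v)$ becomes the coarse constraint at $v$, and all other fine constraints hold identically.

**Lemma 3.3.** There is a constant $\gamma>0$ with the following property. For each admissible term $t$ at distance more than $6\Delta$ from the origin, there is an event $E_t$ of probability at least $\gamma$ on which $\omega(y)$ extends $t$ for all $y$. For terms at pairwise distance more than $6\Delta$, these events are mutually independent.

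*Proof.* Take $a_i$ and $\xi_i$ from Lemma 3.2, and let $Z$ be the $R$-neighbourhood of $t$. The coordinates of points of $Z$ take fewer than $\delta$ residues modulo $\Delta$. The event $E_t$ consists of two conditions.

- For every coarse edge $e=(v,v')$ whose tube meets $Z$, the numbers $s_v,s_e,s_{v'}$ avoid these residues. Here $v,v'\ne0$, since $t$ is far from the origin.
- We have $\zeta_{a_i}=\xi_i$ for all $i$, and $\zeta_a=0$ for every other $a$ within distance $2R$ of $t$.

On $E_t$, no wire and no circulation other than the $\xi_i$ meets $Z$. So all $\xi_i$ are accepted and $\omega(y)$ extends $t$.

Regard $s_v$ and $s_{(v,v')}$ as located at $\Delta v$, and $\zeta_a$ as located at $a$. The event $E_t$ is nonempty and depends only on choices located within distance $3\Delta$ of $t$. These choices are bounded in number and have bounded ranges. Both claims follow. ∎

The proof of the next lemma follows the induction of [SBI04].

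**Lemma 3.4.** For $0\le j\le k$ there are constants $c_j,h_j>0$ with the following property. Let $\Phi$ be a disjunction of admissible terms with at most $j$ edges each, and let $h\ge h_j$. Then, except with probability at most $e^{-c_jh}$, the function $y\mapsto\Phi(\omega(y))$ has a decision tree of depth at most $h$.

*Proof.* If $j=0$ or $\Phi$ contains the empty term, the function is constant. Otherwise take a maximal family of terms of $\Phi$ at distance more than $6\Delta$ from each other and from the origin. Let $\eta>0$ be a small constant.

If the family has at least $\eta h$ members, then by Lemma 3.3 the function is identically true, except with probability at most $e^{-\gamma\eta h}$.

In the other case, let $H$ be the set of edges with an endpoint within distance $6\Delta$ of the family or of the origin. Then $|H|\le C(\eta h+1)$ for a constant $C$. By maximality, every term of $\Phi$ contains an edge of $H$. So for each substitution $\alpha$ to $H$, the restriction $\Phi|_\alpha$ is a disjunction of admissible terms with at most $j-1$ edges.

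By induction, except with probability at most $3^{|H|}e^{-c_{j-1}h/2}$, all the functions $\Phi|_\alpha(\omega(y))$ have trees of depth at most $h/2$. To compute $\Phi(\omega(y))$, query the at most $|H|$ coarse variables that determine $\omega(y)$ on $H$, and continue with the appropriate tree. For small $\eta$ and large $h$ we have $|H|\le h/2$, and the failure probability is at most $e^{-c_{j-1}h/4}$. ∎

*Proof of Theorem 3.1.* Put $h=M^{d-1}/(100k)$, and suppose that a proof has fewer than $e^{c_kh}$ lines. For a predicate $g$, let $\hat g$ be the disjunction of those substitutions to its variables that satisfy $g$ and are admissible. For a line $A$, let $\hat A=\bigvee_{g\in A}\hat g$. By Lemma 3.4 we can fix $\omega$ so that $\hat A(\omega(y))$ has a decision tree of depth at most $h$ for every line $A$.

Call a line $A$ *refuted* if some safe $\rho$ with $|\rho|\le h$ forces $\hat A(\omega(y))=0$. The empty line is refuted. Let $A$ be the first refuted line, with witness $\rho$. Let $B_j$ and $A_0$ come from its justification, and let $Y$ be the set of variables of $A_0$ and of the sets $B_j\setminus A$.

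Using Lemma 3.1, extend $\rho$ to a safe $\rho'$ that determines a branch in the tree of every $B_j$ and determines $\omega(y)$ on $Y$. This is possible because $(k+1)h+k\le M^{d-1}/24$. The resulting term on $Y$ is admissible, since any $R^d$ fine constraints follow from at most $R^d$ coarse ones and $\rho'$ is safe. For the same reason, $\rho'$ has a full extension $y$ such that $z=\omega(y)$ satisfies the constraints in the justification of $A$.

For every predicate $g$ with variables in $Y$ we now have $g(z)=\hat g(z)$. Since $\hat A(z)=0$, the disjunction $A_0$ is false at $z$. Hence some $B_j\setminus A$ is false at $z$. The other predicates of $B_j$ belong to $A$, so $\hat B_j(z)=0$. The branch that $\rho'$ selects in the tree of $B_j$ is safe and has length at most $h$. Thus $B_j$ is refuted, contrary to the choice of $A$. ∎

### 3.2 Vector fields

Let $Q=[-\frac12,\frac12]^d$. We use Hopf's theorem: a continuous map $\partial Q\to\mathbb S^{d-1}$ of degree zero extends continuously to $Q$ [Hat02, Corollary 4.25]. A standard compactness argument makes it uniform.

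**Lemma 3.5.** For every $L$ there is $L'$ such that every $L$-Lipschitz map $g:\partial Q\to\mathbb S^{d-1}$ of degree zero has an $L'$-Lipschitz extension $Q\to\mathbb S^{d-1}$.

*Proof.* By the Arzelà–Ascoli theorem, the family of such maps contains a finite $\frac14$-net. Extend each member of the net by Hopf's theorem, and approximate the extension within $\frac14$ by a polynomial map $Q\to\mathbb R^d$. For a given $g$, one of these finitely many polynomial maps $P$ satisfies $|g-P|\le\frac12$ on $\partial Q$. It also satisfies $|P|\ge\frac34$ on $Q$. Put
$$G(tb)=P(tb)+t\,\bigl(g(b)-P(b)\bigr),\qquad b\in\partial Q,\quad 0\le t\le1 .$$
Then $G=g$ on $\partial Q$ and $|G|\ge\frac14$. The Lipschitz constant of $G$ is bounded in terms of $L$ and $d$. So $G/|G|$ is the required extension. ∎

*Proof of Theorem 3.2.* Tile $\mathbb R^d$ by the cubes $Q_v=v+Q$, $v\in\mathbb Z^d$. The radial field $\nu(a)=a/|a|$ is $2$-Lipschitz on $\{|a|\ge\frac12\}$. Its degree on $\partial Q_v$ is $[v=0]$. For every assignment $z$ of $\mathrm{Flow}_m$ we define a map $f_z:\mathbb R^d\to\mathbb S^{d-1}$. On the cubes $Q_v$ with $v\notin V_m$, let $f_z=\nu$.

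Let $e=(v,v')$ be an edge of $\Gamma_m$, and let $o$ be the centre of the facet $Q_v\cap Q_{v'}$. Write the points of the facet as $o+tb$, where $o+b$ is on its relative boundary and $0\le t\le1$. For $t\ge\frac12$ put
$$f_z(o+tb)=\nu\bigl(o+(2t-1)b\bigr).$$
On the inner part $t\le\frac12$ use a map of degree $z_e$ that sends the boundary of this part to $\nu(o)$. Here the facet is oriented as a part of $\partial Q_{v'}$. We take for this map a rotated copy of one of three fixed Lipschitz maps.

So far $f_z$ agrees with $\nu$ on the boundaries of all facets. On each $\partial Q_v$ it is $L$-Lipschitz for a constant $L=L(d)$. If all inserted maps were constant, $f_z$ would be homotopic to $\nu$ on $\partial Q_v$. Therefore
$$\deg\bigl(f_z|_{\partial Q_v}\bigr)=[v=0]+\sum_{e\text{ enters }v}z_e-\sum_{e\text{ leaves }v}z_e .$$
This is zero exactly when the flow constraint at $v$ holds. In that case extend $f_z$ to $Q_v$ by Lemma 3.5, with $L'\ge2$, choosing the extension as a function of the values on the edges at $v$. Otherwise let $f_z=\mathbf e_1$ in the interior of $Q_v$.

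Put $\lambda=\max(2,L'/\varepsilon)$ and $\Lambda=\lambda\sqrt d$. Give the variables set by $\sigma$ their values, and for each free variable put
$$x:=\kappa\bigl(f_z(p(x)/\lambda)\bigr).$$
This depends on at most $2d\le2^d$ flow variables. If $|p(x)|\ge r$, then $\|p(x)/\lambda\|_\infty\ge m+1$, so $f_z(p(x)/\lambda)=p(x)/|p(x)|$.

For a given constraint of $F$, the convex hull of its points $p(x)/\lambda$ has diameter at most $1/\lambda\le\frac12$. So it meets at most $2^d$ cubes. Suppose that the flow constraints of these cubes hold. Then $f_z$ is $L'$-Lipschitz on each of them, and hence on the hull. The vectors $f_z(p(x)/\lambda)$ are then at pairwise distance at most $\varepsilon$, and the constraint holds by Definition 3.1. ∎

### 3.3 Sperner's lemma

Let $\mathcal T$ be a geometric triangulation of a $d$-simplex with corners $q_0,\dots,q_d$, and let $F_i$ be the facet opposite to $q_i$. The CSP $\phi_{\mathcal T}$ has a variable with values (colours) $0,\dots,d$ for each vertex. A vertex on $F_i$ may not have colour $i$, and no small $d$-simplex may have all colours. Sperner's lemma says that $\phi_{\mathcal T}$ is unsatisfiable. Using graph distances, put
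$$\ell(\mathcal T)=\min_v\sum_{i=0}^d\operatorname{dist}(v,F_i).$$

We write $\phi_n^d$ for the CSP of the standard (Freudenthal) triangulation. Its vertices are the points of $\mathbb Z_{\ge0}^{d+1}$ with coordinate sum $n-1$, and adjacent vertices differ by at most $1$ in each coordinate. The Sperner CSP of [IMOS14] is $\phi_n^2$.

**Theorem 3.3.** For fixed $d\ge2$ and $k$, every triangulation $\mathcal T$ of a $d$-simplex satisfies $S_k(\phi_{\mathcal T})\ge2^{\Omega(\ell(\mathcal T)^{d-1})}$. Each of $S_k(\phi_n^d)$, $S(\phi_n^d)$ and $S_T(\phi_n^d)$ is $2^{\Theta(n^{d-1})}$.

Identify $\mathbb R^d$ with the hyperplane of vectors in $\mathbb R^{d+1}$ with zero sum. Let $\kappa(u)$ be the first index of a largest coordinate of $u$, and let $\varepsilon=1/(2d)$.

**Lemma 3.6.** Let $h_0,\dots,h_d$ be functions on the vertices of a graph that change by at most $1$ along each edge. Suppose that $\sum_ih_i\ge\ell>d+1$ everywhere. Let $\bar h$ be their average, and put
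$$p(v)=\frac{\bigl(h_i(v)-\bar h(v)\bigr)_{i=0}^d}{\sqrt{d+1}},\qquad r=\frac{\ell/(d+1)-1}{\sqrt{d+1}}.$$

1. Adjacent vertices have points at distance at most $1$.
2. Unit vectors at pairwise distance at most $\varepsilon$ do not receive all colours under $\kappa$.
3. If $h_i(v)\le1$, then $|p(v)|\ge r$ and $\kappa(p(v)/|p(v)|)\ne i$.

*Proof.* The first claim holds because orthogonal projection does not increase distances. A unit vector with zero sum has a positive largest coordinate. Its negative coordinates sum to at most $-\frac12$, so one of them, say the $j$-th, is at most $-1/(2d)$. No unit vector within distance $\varepsilon$ of it has colour $j$, which gives the second claim. For the third, note that the $i$-th coordinate of $p(v)$ is at most $-r$. ∎

*Proof of Theorem 3.3.* With $h_i(v)=\operatorname{dist}(v,F_i)$ and $\sigma$ empty, Lemma 3.6 gives an $\varepsilon$-layout of radius $\Omega(\ell(\mathcal T))$. Apply Corollary 3.1. In the standard triangulation $\operatorname{dist}(v,F_i)\ge v_i$, so $\ell\ge n-1$. The upper bound is Lemma A.1 in the appendix. ∎

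### 3.4 Arrows

The CSP $\psi_n$ of [IMOS14] places one of the eight compass arrows in each cell of an $n\times n$ square. Arrows in cells that share a side must make an angle of at most $45^\circ$, and no arrow in a border cell may point out of the square. It is unsatisfiable [IMOS14, Theorem 3.1].

In dimension $d$ we use the CSP $\chi_n^d$, which places one of the arrows $\pm\mathbf e_i$ in each cell of $\{1,\dots,n\}^d$. Cells at $\ell_\infty$-distance $1$ may not have opposite arrows, and no arrow may point out of the cube. Its unsatisfiability is the discrete fixed point theorem for direction-preserving maps [IMT05, CD08]. Chen and Deng [CD08] determined the query complexity $\Theta(n^{d-1})$ of the corresponding fixed point problem.

**Theorem 3.4.** For fixed $k$, both $S_k(\psi_n)$ and $S(\psi_n)$ are $2^{\Theta(n)}$. For fixed $d\ge2$ and $k$, both $S_k(\chi_n^d)$ and $S(\chi_n^d)$ are $2^{\Theta(n^{d-1})}$.

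*Proof.* The upper bounds are Lemma A.1. For the lower bounds we give layouts with $\sigma$ empty. Put the origin at the centre of the square or cube.

For $\psi_n$, let $p(x)$ be the centre of the cell $x$, and let $\kappa(u)$ be an arrow nearest to $-u$. Take $\varepsilon=\frac12$ and $r=(n-1)/2$. Unit vectors at distance at most $\frac12$ make an angle below $30^\circ$. Their arrows make an angle below $75^\circ$, and hence at most $45^\circ$. For a border cell, $|p(x)|\ge r$, and $-p(x)$ is within $45^\circ$ of the inner normal of each side that the cell touches. The same then holds for its arrow.

For $\chi_n^d$, let $p(x)$ be the centre of the cell divided by $\sqrt d$. Let $\kappa(u)=-\operatorname{sgn}(u_i)\,\mathbf e_i$, where $i$ is the first index that maximizes $|u_i|$. Take $\varepsilon=1/\sqrt d$ and $r=(n-1)/(2\sqrt d)$. Unit vectors with opposite arrows are at distance at least $2/\sqrt d$. A border cell has $|p(x)|\ge r$, and its arrow moves one coordinate towards the centre.

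In both cases Corollary 3.1 applies. ∎

## 4 Treewidth determines the complexity of the planar Sperner lemma

**Theorem 4.1.** Fix $k\ge3$. Let $\mathcal T$ be a geometric triangulation of a triangle, with $N$ vertices and treewidth $w$. Then
$$\max\Bigl\{2^{\Omega(w)},\ \frac N{3k}\Bigr\}\le S_k(\phi_{\mathcal T})\le S(\phi_{\mathcal T})\le N\,4^{w+1}.$$
Hence both complexities are $2^{\Theta(w+\log N)}$.

Theorem 3.3 is not enough here, because $\ell(\mathcal T)$ can be bounded while $w$ is large. We will find a long cycle without shortcuts, colour its exterior, and build a layout inside it.

Call an edge *light* if it lies on a side of the triangle and contains no corner. Call it *heavy* otherwise. The *weight* of a path or cycle is its number of heavy edges.

For a cycle $C$, let $\mathcal T[C]$ be the subgraph drawn in the closed disc bounded by $C$. A *cross-path* joins two distinct vertices of $C$ and otherwise lies strictly inside $C$. All its edges are heavy. It is a *shortcut* if its length is at most the weight of each of the two arcs of $C$ between its ends. A cycle without shortcuts is *taut*. The next lemma adapts the cycle-shrinking argument of Alon, Seymour and Thomas [AST94].

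**Lemma 4.1.** Let $L\ge6$ be an integer. If all taut cycles have weight less than $L$, then $w\le4L+3$.

*Proof.* Let $B(C)$ be the set of endpoints of heavy edges of $C$. We claim that if $C$ has weight at most $L+1$, then $\mathcal T[C]$ has a tree decomposition with bags of size at most $4L+4$, one of which contains $B(C)$. The outer cycle has weight at most $6$, so this suffices.

We use induction on the number of faces inside $C$. The case of one face is clear. Otherwise we find a cross-path $P$ that splits $C$ into two cycles $C_1,C_2$ of weight at most $L+1$. If $C$ has weight at least $L$, take a shortcut. If its weight is smaller, take an edge $ab$ of $C$ and the face $abc$ inside $C$. When $c\notin C$, let $P=acb$. When $c\in C$, one of the edges $ac$, $bc$ is a cross-path.

The graphs $\mathcal T[C_1]$ and $\mathcal T[C_2]$ meet in $P$, and $V(P)\subseteq B(C_1)\cap B(C_2)$. Join their decompositions through the new bag $B(C_1)\cup B(C_2)$, which contains $B(C)$. ∎

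When $C$ bounds a face, the following lemma gives a colouring with only one trichromatic face. That case is known and goes back to Gallai; see [KSŠ23, Theorem 1.3], where it is also derived from Menger's theorem.

**Lemma 4.2.** Every cycle $C$ has distinct vertices $a_0,a_1,a_2$ with the following property. Let $V(C)$ be partitioned into three arcs $A_i\ni a_i$. Then the vertices on and outside $C$ have a colouring $\sigma$ that gives $A_i$ colour $i$, satisfies all boundary constraints, and has no trichromatic face outside $C$.

*Proof.* We first show, by Balinski's argument [Bal61], that no set $Z$ of at most two vertices meets all paths from $C$ to the corners. Since $C$ does not lie on a line, there are a vertex $v\in C$ and a linear function that is larger at $v$ than on $Z$. Perturb the function so that it is injective on vertices. A vertex other than a corner lies in the convex hull of its neighbours, so it has a neighbour with a larger value. Climbing from $v$, we reach a corner without meeting $Z$.

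By Menger's theorem there are three disjoint paths $P_i$ from $q_i$ to vertices $a_i\in C$, each meeting $C$ only at its end. Delete everything strictly inside $C$. The remaining graph is connected, and the sets $P_i\cup A_i$ are disjoint and connected. Grow them into a partition of its vertices into three connected sets, and use these as the colour classes. Any two classes are adjacent along $C$.

Suppose that a vertex on the side $q_0q_1$ has colour $2$. A path from it to $q_2$ in class $2$ would then be disjoint from a path from $q_0$ to $q_1$ in classes $0$ and $1$. This is impossible in a disc. The other sides are treated in the same way.

Suppose that a face outside $C$ is trichromatic. Put a new vertex in this face, another inside $C$, and a third outside the triangle. Each can be joined to all three classes without crossings. This gives a $K_{3,3}$ minor in a planar graph, a contradiction. ∎

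*Proof of Theorem 4.1.* The upper bound is Lemma A.2. Applying Lemma 4.2 to the boundary of a face gives a colouring that violates only the constraint of that face. So a proof must use the constraints of all faces. There are at least $N/3$ faces, and a line uses at most $k$ constraints. Hence $S_k\ge N/(3k)$.

Now let $w$ be large. By Lemma 4.1 there is a taut cycle $C$ of weight at least $L=\lfloor w/4\rfloor-1$. It has two properties.

(a) *No edge is a cross-path of $C$.* Such an edge would be a shortcut unless one of the two arcs had weight zero. But an arc of weight zero is a straight segment on a side, and the edge would overlap it.

(b) *If two vertices of $C$ are at distance $s$ in $\mathcal T[C]$, then they are joined by an arc of weight at most $s$.* Indeed, split a shortest path into edges of $C$ and cross-paths, and replace each cross-path by the lighter of its two arcs.

Take $a_0,a_1,a_2$ from Lemma 4.2 and put $\tau=\lfloor L/9\rfloor$. After renaming the colours, the arc $J$ from $a_0$ to $a_1$ that avoids $a_2$ has weight at least $3\tau$. Choose vertices $b_0,b_1$, in this order on $J$, that cut it into three arcs of weight at least $\tau$. Put $b_2=a_2$.

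Let $A_0$ consist of the vertices of $J$ from $a_0$ to $b_0$ inclusive. Let $A_1$ be the rest of $J$, and let $A_2$ be the rest of $C$. Lemma 4.2 gives a colouring $\sigma$. The vertices $b_0,b_1,b_2$ divide $C$ into three closed arcs; let $Z_i$ be the one that does not contain $b_i$. Then $Z_i$ has weight at least $\tau$, and $\sigma$ does not use colour $i$ on $Z_i$.

Let $h_i(v)$ be the distance from $v$ to $Z_i$ in $\mathcal T[C]$. We claim that $h_0+h_1+h_2\ge\tau/2$ everywhere. Suppose that this fails at $v$, and let $v_i\in Z_i$ be nearest to $v$. By (b), $v_0$ is joined to $v_1$ and to $v_2$ by arcs of weight less than $\tau/2$. Their union is an arc of weight less than $\tau$ that meets all three $Z_i$. Such an arc contains two of the $b_i$, and therefore a whole $Z_i$. This is a contradiction.

Apply Lemma 3.6 with $\ell=\tau/2$, leaving free the vertices strictly inside $C$. We check that the result is a layout.

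- The boundary constraints and the faces outside $C$ are satisfied by $\sigma$.
- Faces with three free vertices are covered by claim 2 of Lemma 3.6.
- Any other face lies inside $C$ and, by (a), meets $C$ in a vertex or an edge. So its vertices on $C$ lie in a single $Z_i$ and do not have colour $i$. Its free vertices have $h_i\le1$, so by claim 3 they do not receive colour $i$ either.

The layout has radius $\Omega(w)$, and Corollary 3.1 gives $S_k\ge2^{\Omega(w)}$. ∎

## 5 Both planar problems are hard for bounded-depth Frege

In this section $d=2$, and we consider Frege refutations of the CNF encodings. We use two known results.

- **[Hås25, Theorem 5.1].** There is $c>0$ such that the following holds for every fixed $D$ and all large odd $M$. The formula stating that the $M\times M$ grid has a perfect matching requires depth-$D$ Frege refutations of size at least $\exp(M^{c/D})$.
- **[GIRS19].** For every sufficiently large $D$, an unsatisfiable Tseitin formula of size $s$ on a graph of treewidth $w$ has a depth-$D$ Frege refutation of size $s^{O(1)}\exp(w^{O(1/D)})$.

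**Theorem 5.1.** For every fixed $D$, depth-$D$ Frege refutations of $\phi_n^2$ and of $\psi_n$ have size at least $\exp(n^{\Omega(1/D)})$. For $\mathcal T$ as in Theorem 4.1, those of $\phi_{\mathcal T}$ have size at least $\exp(w^{\Omega(1/D)})$. If $D$ is sufficiently large, then size $N^{O(1)}\exp(w^{O(1/D)})$ suffices for $\phi_{\mathcal T}$.

*Proof.* Suppose that $G$ $O(1)$-reduces to $F$, and that both have bounded alphabets and arities. Substitute constant-size DNFs for the variables in a refutation of $F$. Each initial clause becomes a constant-size consequence of a bounded number of clauses of $G$, so it has a constant-size derivation. This gives a refutation of $G$. The depth grows by $O(1)$ and the size by a constant factor.

For the lower bounds, let $x_e$ be the variables of the perfect matching formula on $\Gamma_m$. Each concentric square around the origin is an even cycle. So there is a matching $\mathcal M$ that covers every vertex except the origin. Along each edge $e$, send the flow $x_e-[e\in\mathcal M]$ from the end with even coordinate sum to the other end. The matching constraint at a vertex then implies the flow constraint at that vertex. Thus the matching formula $1$-reduces to $\mathrm{Flow}_m$. The lower bounds now follow from Håstad's theorem, Theorem 3.2 and the layouts of Sections 3.3, 3.4 and 4.

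For the upper bound, add three pairwise adjacent vertices $o_0,o_1,o_2$ outside the triangle. Give $o_i$ the fixed colour $i$, and join it to all vertices of the side $q_iq_{i+1}$, with indices modulo $3$. The result is a plane triangulation with outer face $o_0o_1o_2$. The boundary constraints imply that no other new face is trichromatic. The dual graph is cubic. Its treewidth is at most $w+4$, because planar duality changes treewidth by at most one [BMT03].

Give an edge the value $1$ exactly when its ends have colours $0$ and $1$. A face has an odd number of such edges if and only if it is trichromatic. Hence $\phi_{\mathcal T}$ $O(1)$-reduces to the Tseitin formula on the dual graph whose only odd vertex is the outer face. The result of [GIRS19] completes the proof. ∎

## A Upper bounds for Sections 3 and 4

Both arguments are standard. The first is divide and conquer, as in [FISV05, IMOS14], and the second is variable elimination [RD00].

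**Lemma A.1.** Let $F$ be an unsatisfiable CSP over a fixed alphabet whose variables are distinct points of a $d$-dimensional grid of side $n$, where $d\ge2$. Suppose that the variables of each constraint form a set of $\ell_\infty$-diameter at most $1$. Then $S_T(F)\le2^{O(n^{d-1})}$.

For $\phi_n^d$ we apply this after dropping one barycentric coordinate.

*Proof.* A decision tree that finds a violated constraint yields a tree-like resolution proof of no larger size [Bak95]. So it suffices to find a violated constraint with $O(n^{d-1})$ queries.

We maintain a box and a set of constraints that is unsatisfiable under the answers received so far, with all its unqueried variables in the box. Query all variables on a middle hyperplane of the box. No constraint has variables on both sides of it. So the set splits into two groups with disjoint unqueried variables, and one of the groups is unsatisfiable. Continue with that group and its half of the box.

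Doing this once in each direction costs at most $dn^{d-1}$ queries and halves the side. The total is therefore $O(n^{d-1})$. When the box is empty, some constraint is violated. ∎

**Lemma A.2.** For $\mathcal T$ as in Theorem 4.1, $S(\phi_{\mathcal T})\le N4^{w+1}$.

*Proof.* Take a supergraph of the graph of $\mathcal T$ and an ordering of its vertices in which the later neighbours of each vertex form a clique of size at most $w$. Eliminate the variables in this order. To eliminate $x$, derive all resolvents on $x$ that do not give a variable two different values, and then discard the nogoods that contain $x$. Each step preserves unsatisfiability, so the empty nogood is eventually derived. The variables of every nogood that occurs form a clique, and there are at most $N4^{w+1}$ such nogoods. ∎
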